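# Approximating k-cuts along spanning trees: ratio 2 − 2/d + ε for connected unweighted graphs of average degree d

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-cut problem asks for a lightest set of edges whose deletion leaves at least $k$ components of a connected graph. Ravi and Sinha showed how to find a k-cut of weight at most $2\,\mathrm{LB}$, where LB is the value of a Lagrangean relaxation. We strengthen this guarantee, still in polynomial time, to
$$2\,\mathrm{LB}-s_{\min}\max\{0,\;k-1-4\sqrt{k-1}\},$$
where $s_{\min}$ is the least edge weight. For every fixed $\varepsilon>0$, this gives a $(2-2/d+\varepsilon)$-approximation on connected unweighted graphs of average degree at most $d$. On cubic graphs the ratio is $4/3+\varepsilon$.

For arbitrary non-negative weights and fixed $\varepsilon$, we obtain in polynomial time the guarantee $(1+\varepsilon)(2\,\mathrm{OPT}-T)$. Here $T$ is the weight of a heaviest spanning tree on the components of an optimal solution.

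Assuming the Small Set Expansion Hypothesis and NP ⊄ BPP, the ratio $2-2/d$ cannot be lowered by any constant for any integer $d\ge3$, and the weighted guarantee cannot be improved by any constant factor.

*Keywords:* Minimum k-cut; Approximation algorithm; Lagrangean relaxation; Sparse graphs; Small-set expansion

## 1. Introduction

A natural way to break a graph into many pieces is to cut off cheap pieces one by one. The standard analysis charges each piece for its whole boundary. An edge between two pieces is therefore charged twice, which accounts for the factor 2 in the classical algorithms for the k-cut problem.

Some of this double payment can be avoided. If the pieces cut off are adjacent along a tree, each edge of that tree serves two pieces and is bought once. We show that essentially a whole spanning tree can always be saved in this way. Under a standard hypothesis, no polynomial-time algorithm can guarantee substantially more.

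### 1.1. Problem definition

The input is a connected undirected graph $G=(V,E)$ with $n$ vertices, non-negative rational edge weights $s$, and an integer $k$ with $2\le k\le n$. Parallel edges are allowed. A *k-cut* is an edge set whose deletion leaves at least $k$ components, and OPT is the least weight of a k-cut. The graph is *unweighted* if all weights equal 1.

### 1.2. Related work

The problem is NP-hard, and is solvable in polynomial time for fixed $k$ [7, 19]. Saran and Vazirani [17] obtained the ratio $2-2/k$. Xiao, Cai and Yao [20] improved it to about $2-h/k$ in time $n^{O(h)}$. Ravi and Sinha [16] obtained the ratio 2 against a Lagrangean bound also studied by Barahona [3]. Chekuri, Quanrud and Xu [5] showed that this bound equals the value of the linear program of Naor and Rabani [13].

Manurangsi [12] proved that, under the Small Set Expansion Hypothesis (SSEH), every constant ratio below 2 is NP-hard to achieve on general weighted graphs. Better ratios are possible in time exponential in $k$. Gupta, Lee and Li [8] began this line of work, and Lokshtanov, Saurabh and Surianarayanan [11] gave an approximation scheme; see also Li and Vaughn [10].

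The closest earlier result is the polynomial-time approximation scheme of Bateni, Farhadi and Hajiaghayi [4] for graphs excluding a fixed minor. They apply a separator theorem to the graph obtained by contracting the components of an optimal solution. We borrow this idea, but apply it only to a spanning tree of a contracted graph, so no assumption on $G$ is needed. Graphs of bounded degree include expanders and are not covered by [4]. To our knowledge, no constant ratio below 2 was previously known even for unweighted cubic graphs.

### 1.3. This paper: results and organization

Section 2 collects preliminaries, and Section 3 proves the structural lemmas. Section 4 gives two algorithms.

The first changes the rounding step of Ravi and Sinha. It improves their Theorem 4.2 by the additive term in the abstract, against the same lower bound (Theorem 4.1). This yields the ratio $2-2/d+\varepsilon$ for connected unweighted graphs of average degree at most $d$ (Corollary 4.2).

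The second is essentially the greedy algorithm of [4], and our contribution is its analysis on arbitrary weighted graphs. If a spanning tree on the optimal components carries a fraction $\varphi$ of the optimal weight, its ratio is $(1+\varepsilon)(2-\varphi)$ (Theorem 4.4).

Section 5 gives matching lower bounds, assuming SSEH and NP ⊄ BPP. The ratio $2-2/d$ is the threshold for every integer $d\ge3$, even for simple graphs of maximum degree $d$. The factor $2-\varphi$, measured against any cut with tree fraction at least $\varphi$, is the threshold for every $\varphi\in(0,1)$. With no assumption, $2-2/d$ is also the asymptotic gap of the Lagrangean bound at maximum degree $d$. Section 6 compares these results with earlier ones.

We do not lower the worst-case constant 2 over all weighted graphs, which [12] rules out under SSEH unless P = NP.

## 2. Preliminaries

### 2.1. Notation

Let $c(J)$ be the number of components of a graph $J$, and put $\kappa(A)=c(G-A)$. The *rank* of $J$ is $|V(J)|-c(J)$. The *gain* of an edge set $X$ is
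$$\gamma_J(X)=c(J-X)-c(J).$$
Deleting an edge adds at most one component, so a set of gain at least $j$ has a subset of gain exactly $j$.

For a partition $\Pi$ of $V(J)$, the *quotient* $J/\Pi$ is obtained by identifying each part to a vertex and discarding loops. The parts need not be connected. An edge set is *tree-like* if it becomes a forest when parallel edges are merged.

We write $s(\Pi)$ for the total weight of $G/\Pi$, and $\mathrm{tree}(\Pi)$ for the largest weight of a tree-like set in $G/\Pi$. Thus $\mathrm{tree}(\Pi)$ is the weight of a maximum spanning tree of the quotient, after parallel edges are merged and their weights added.

**Lemma 2.1.** *If $X\subseteq E(J/\Pi)$, then $\gamma_J(X)\ge\gamma_{J/\Pi}(X)$.*

**Proof.** Let $Y$ be a set of new edges forming a spanning tree on each part, and let $f$ be the graphic rank function. By submodularity,
$$\gamma_{J/\Pi}(X)=f(E(J)\cup Y)-f((E(J)\setminus X)\cup Y)\le f(E(J))-f(E(J)\setminus X)=\gamma_J(X).\qquad\square$$

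### 2.2. Strength and the Lagrangean bound

The *strength* of $J$ is the minimum of $s(X)/\gamma_J(X)$ over edge sets of positive gain. Cunningham's algorithm [6], applied to each component, finds a minimizer in polynomial time. The Lagrangean bound is
$$\mathrm{LB}=\max_{b\ge0}\ \min_{A\subseteq E}\ \big[s(A)+b(k-\kappa(A))\big]\le \mathrm{OPT}.$$
It satisfies
$$s_{\min}(k-1)\le \mathrm{LB}\le \frac{k-1}{n-1}\,s(E).\tag{1}$$
For the left inequality, take $b=s_{\min}$ and use $|A|\ge\kappa(A)-1$. For the right one, average the choices $A=E$ and $A=\emptyset$, giving the first the weight $(k-1)/(n-1)$.

**Theorem 2.2** (Ravi and Sinha [16, Sections 3 and 4]). *Their Algorithm* LkC *finds in polynomial time an edge set $A^-$, a component of $G-A^-$, and an edge set $B$ attaining the strength $b$ of that component, with the following properties. If $B$ splits the component into $p$ pieces and $q=k-\kappa(A^-)$, then*
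$$1\le q\le p-1\qquad\text{and}\qquad \mathrm{LB}=s(A^-)+bq.$$
*The algorithm outputs a k-cut of weight at most $2\,\mathrm{LB}$.*

### 2.3. Two subroutines

The spanning tree polytope of a graph $H$ consists of the vectors $x\ge0$ with $x(E(H))=|V(H)|-1$ and $x(E(H[Y]))\le|Y|-1$ for all non-empty $Y\subseteq V(H)$.

**Theorem 2.3** (Singh and Lau [18]). *Let an integer $\beta_v$ be given for each vertex $v$. Suppose some point of the spanning tree polytope has total value at most $\beta_v$ on the edges at $v$, for every $v$. Then a spanning tree with degree at most $\beta_v+1$ at every $v$ can be found in polynomial time.*

Given $\eta>0$, let $\mathrm{Split}(J,j)$ return a set of gain exactly $j$ whose weight is at most $1+\eta$ times the least possible. Identifying one vertex from each component of $J$ makes the graph connected and preserves all gains, so this is a $(j+1)$-cut problem. It can be solved exactly in deterministic time $n^{O(j)}$ [19]. It can also be solved within $1+\eta$, with high probability, in time $(j/\eta)^{O(j)}n^{O(1)}$ [11].

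## 3. Structural properties

**Lemma 3.1** (folklore). *Let $h\ge1$ be an integer. In a forest on $p$ vertices, one can find in polynomial time at most $p/(h+1)$ vertices whose removal leaves components of at most $h$ vertices.*

**Proof.** Root each tree. While some vertex has more than $h$ vertices in its subtree, select a lowest such vertex and discard its subtree. Each selection discards at least $h+1$ vertices, and the subtrees of the selected vertex's children have at most $h$ vertices each. □

The next lemma replaces the rounding step of LkC. That step isolates the $q$ cheapest pieces, at a cost of at most $2bq$.

**Lemma 3.2.** *Let $H$ be a connected graph on $p$ vertices with all weights at least 1. Suppose its strength is $b=s(E(H))/(p-1)$. For $1\le q\le p-1$, one can find in polynomial time an edge set of gain at least $q$ and weight at most $(2b-1)q+4\sqrt q$.*

**Proof.** Since $H$ is connected, $b\ge1$. Let $s(v)$ be the weighted degree of $v$.

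*A tree with controlled degrees.* For a non-empty vertex set $Y$, the edges outside $H[Y]$ have gain at least $p-|Y|$. They therefore weigh at least $b(p-|Y|)$, which gives $s(E(H[Y]))\le b(|Y|-1)$. So $s/b$ lies in the spanning tree polytope. Theorem 2.3 with $\beta_v=\lceil s(v)/b\rceil$ gives a spanning tree $T$ whose degrees $t_v$ satisfy
$$s(v)\ge b(t_v-2).\tag{2}$$

Put $h=\lceil\sqrt{3q}\,\rceil$, and let $Z$ be the set given by Lemma 3.1 for $T$. Define
$$Z'=\{v\in Z:t_v\ge4\},\qquad U=V(H)\setminus Z',\qquad u=|U|.$$
Then $u\ge p-|Z|\ge h|Z|$.

*The case $q>u$.* Delete all edges. Since $p\le u+|Z|\le q+q/h$, their weight is at most
$$bq+bq/h\le(2b-1)q+q/h,$$
which is within the claimed bound.

*The case $q\le u$.* Order $U$ cyclically so that each component of $T-Z$ is consecutive. Let $Y$ consist of $q$ consecutive vertices with a uniformly random starting point. Let $X$ be the set of edges with an end in $Y$. As $q<p$, the gain of $X$ is at least $q$.

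Each vertex of $U$ lies in $Y$ with probability $q/u$. Both ends of an edge of $T-Z$ lie in $Y$ with probability at least $(q-h+1)/u$. Let $g\le u$ be the number of edges of $T-Z$. Since $s(X)=\sum_{v\in Y}s(v)-s(E(H[Y]))$ and all weights are at least 1,
$$\mathbb E\,s(X)\le\frac qu\Big(\sum_{v\in U}s(v)-g\Big)+h-1.\tag{3}$$

We have $g\ge p-1-\sum_{v\in Z}t_v$ and $\sum_v s(v)=2b(p-1)$. Hence
$$\sum_{v\in U}s(v)-g\le(2b-1)(p-1)+\sum_{v\in Z\setminus Z'}t_v+\sum_{v\in Z'}(t_v-s(v)).$$
Each term of the first sum on the right is at most 3. For $v\in Z'$, inequality (2) gives
$$t_v-s(v)\le 3-(2b-1)-(b-1)(t_v-4)\le3-(2b-1).$$
The parenthesis in (3) is therefore at most $(2b-1)u+3|Z|$, and
$$\mathbb E\,s(X)\le(2b-1)q+\frac{3q}{h}+h-1\le(2b-1)q+2\sqrt{3q}.$$
Trying all $u$ starting points finds a set that is at least this good. □

The last lemma allows any weights and any tree-like set. It adapts [4, Theorem 4.2], where the separator is taken in the whole quotient.

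**Lemma 3.3.** *Let $0<\eta<1$, and let $h\ge1/\eta$ be an integer. Let $Q$ be a graph of rank $R\ge1$ with a tree-like edge set $F$, and put $\rho=(2s(E(Q))-s(F))/R$.*

(a) *For some $j$ with $1\le j\le h$, there is a set of gain at least $j$ and weight at most $j\rho/(1-\eta)$.*

(b) *For every integer $r$ with $h/\eta\le r\le R$, there is a set of gain at least $r$ and weight at most $r\rho(1+\eta)/(1-\eta)$.*

**Proof.** Choose a root in each component of $Q$. There are $R$ other vertices. For any set $Y$ of these, the edges meeting $Y$ have gain at least $|Y|$.

Apply Lemma 3.1 to the forest that $F$ induces on the non-root vertices. The remaining components $K_1,K_2,\dots$ have at most $h$ vertices each, and $R'\ge(1-\eta)R$ vertices in total. Let $X_i$ be the set of edges of $Q$ meeting $K_i$. Every edge belongs to at most two sets $X_i$, and an edge of $F$ belongs to at most one. Thus $\sum_i s(X_i)\le\rho R$.

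Sort the components by increasing $s(X_i)/|K_i|$. Every non-empty prefix of this order satisfies
$$\sum s(X_i)\le\frac{\rho}{1-\eta}\sum|K_i|.$$
The first component proves (a).

If $r\le R'$, take the shortest prefix containing at least $r$ vertices. It contains at most $r+h\le(1+\eta)r$ vertices, which proves (b) in this case. If $r>R'$, take all of $E(Q)$. Its gain is $R\ge r$, and its weight is at most $\rho R\le r\rho/(1-\eta)$. □

## 4. Algorithms

### 4.1. Rounding the Lagrangean relaxation

> **Algorithm TreeRound**
> 1. Run LkC to obtain $A^-$, $B$ and $q$. If $s_{\min}=0$, return its output. Otherwise scale the weights so that $s_{\min}=1$.
> 2. Form $H$ from the component split by $B$, by contracting each of its $p$ pieces.
> 3. Find a set $X\subseteq E(H)$ of gain at least $q$ by Lemma 3.2.
> 4. Return the lighter of $A^-\cup X$ and the output of LkC.

Fig. 1. Rounding along a spanning tree.

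**Theorem 4.1.** *On every connected graph with non-negative weights,* TreeRound *runs in deterministic polynomial time and returns a k-cut of weight at most*
$$2\,\mathrm{LB}-s_{\min}\max\{0,\;k-1-4\sqrt{k-1}\}.$$

**Proof.** The bound $2\,\mathrm{LB}$ follows from Theorem 2.2, so assume $s_{\min}=1$.

Since $B$ attains the strength and weights are positive, every edge of $B$ joins two different pieces. Hence $E(H)=B$ and $s(E(H))=b(p-1)$. By Lemma 2.1 the strength of $H$ is at least $b$, and so it equals $b$. Thus Lemma 3.2 applies. By Lemma 2.1 again, $A^-\cup X$ is a k-cut.

We have $s(A^-)\ge\kappa(A^-)-1=k-1-q$. Therefore
$$\begin{aligned}
s(A^-\cup X)&\le 2s(A^-)-(k-1-q)+(2b-1)q+4\sqrt q\\
&\le2\,\mathrm{LB}-(k-1)+4\sqrt{k-1}.\qquad\square
\end{aligned}$$

**Corollary 4.2.** *On a connected unweighted graph with $m$ edges,* TreeRound *returns a k-cut of weight at most*
$$\Big(2-\frac{n-1}{m}+\frac4{\sqrt{k-1}}\Big)\mathrm{LB}.$$
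*For each fixed $\varepsilon\in(0,1]$, there is a deterministic polynomial-time $(2-2/d+\varepsilon)$-approximation on connected unweighted graphs of average degree at most $d$.*

**Proof.** By (1), $\frac{n-1}{m}\mathrm{LB}\le k-1\le\mathrm{LB}$. Substituting in Theorem 4.1 gives the first claim.

If $k-1\le64/\varepsilon^2$, solve the instance exactly [19]. Otherwise $4/\sqrt{k-1}\le\varepsilon/2$. Also $m\ge k-1$, so $(n-1)/m\ge2/d-1/m\ge2/d-\varepsilon/2$. □

### 4.2. Saving a heaviest spanning tree

When the weights vary widely, $s_{\min}(k-1)$ may be far below the weight of a heaviest spanning tree on the optimal components. The algorithm in Fig. 2 saves the larger quantity. It is Algorithm 2 of [4], with a strength computation added so that approximate splits can be used. Write $r(J)=k-c(J)$ for the number of components still needed.

> **Algorithm SmallSplits**, with parameter $\varepsilon\in(0,1]$
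> 1. Set $\eta=\varepsilon/6$, $h=\lceil1/\eta\rceil$ and $J=G$.
> 2. While $r(J)>h+h/\eta$:
>    - Among $\mathrm{Split}(J,1),\dots,\mathrm{Split}(J,h)$, let $X$ have the least ratio of weight to gain.
>    - Among the subsets of $X$ with positive gain, let $B$ have the least such ratio.
>    - Delete $B$ from $J$.
> 3. Delete $\mathrm{Split}(J,r(J))$, and return all deleted edges.

Fig. 2. Greedy deletion of sets of small gain.

The set $B$ is found by contracting the edges outside $X$ and computing a strength minimizer.

For the analysis, fix a partition $\Pi$ of $V$ with at least $k$ parts, and a tree-like set $F$ in $G/\Pi$ of weight $\mathrm{tree}(\Pi)$. For a spanning subgraph $J$ of $G$, let $R(J)$ be the rank of $J/\Pi$, and put
$$W(J)=2s(E(J/\Pi))-s(F\cap E(J)).$$
Since $c(J/\Pi)\le c(J)$, we always have $R(J)\ge r(J)$. Let $\alpha=(1+\eta)^2/(1-\eta)$, so that $\alpha\le1+\varepsilon$. The following induction is modelled on [4, Theorem 3.7].

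**Lemma 4.3.** *Suppose $k-1>h+h/\eta$. Whenever the loop condition is tested on a graph $J$, the weight deleted from then on is at most $\alpha\, r(J)W(J)/R(J)$.*

**Proof.** Write $r,W,R$ for the values at $J$, and put $\rho=W/R$. An iteration lowers $r$ by at most $h$, so $r>h/\eta$ at every test. We use backward induction. At the last test, the claim follows from Lemma 3.3(b) applied to $J/\Pi$, Lemma 2.1, and the guarantee of Split.

Now suppose the loop deletes a set $B$ of gain $a$ and weight $\theta a$. Lemmas 3.3(a) and 2.1 give $\theta\le\alpha\rho$.

Let $B'=B\cap E(J/\Pi)$, and let $a'$ be its gain in $J/\Pi$. Then $a'\le\gamma_J(B')\le a$. By the choice of $B$, we have $s(B')\ge\theta\gamma_J(B')\ge\theta a'$. Every edge of $J/\Pi$ contributes at least its weight to $W$. The values at $J-B$ therefore satisfy
$$r'=r-a,\qquad R'=R-a'\ge r',\qquad W'\le W-\theta a'=\rho R'+(\rho-\theta)a'.$$
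By induction, the weight deleted from $J$ onwards is at most
$$\theta a+\alpha\rho(r-a)+\alpha(\rho-\theta)a'\,\frac{r'}{R'}.$$

If $\theta\ge\rho$, the last term is non-positive and the first is at most $\alpha\rho a$. If $\theta<\rho$, the first and last terms sum to at most $\alpha\theta a+\alpha(\rho-\theta)a=\alpha\rho a$. In both cases the total is at most $\alpha\rho r$. □

**Theorem 4.4.** *On every connected graph with non-negative weights,* SmallSplits *returns a k-cut of weight at most*
$$(1+\varepsilon)\big(2s(\Pi)-\mathrm{tree}(\Pi)\big),$$
*simultaneously for all partitions $\Pi$ with at least $k$ parts. It runs in deterministic time $n^{O(1/\varepsilon^2)}$. A randomized implementation succeeds with high probability in time $(2/\varepsilon)^{O(1/\varepsilon^2)}n^{O(1)}$.*

**Proof.** If the loop is never entered, the output weighs at most $(1+\eta)\mathrm{OPT}$, and $\mathrm{OPT}\le s(\Pi)\le2s(\Pi)-\mathrm{tree}(\Pi)$. Otherwise apply Lemma 4.3 to $J=G$, using $r(G)\le R(G)$.

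There are $O(kh)$ calls to Split, each with $j=O(1/\varepsilon^2)$. The running times follow from Section 2.3, with each randomized call repeated to reduce its failure probability. □

## 5. Limits of approximability

For a matrix $P$, write $P(S,S')=\sum_{u\in S,v\in S'}P_{uv}$. We use the hypothesis of Raghavendra and Steurer [14] in the equivalent form due to Raghavendra, Steurer and Tulsiani [15]; see also [12, Conjecture 8].

**Hypothesis (SSEH).** *For all $\eta>0$ and $M\ge1$ there is $\delta\in(0,1)$ for which the following is NP-hard. Given a symmetric $N\times N$ matrix $P$ with non-negative rational entries and unit row sums, distinguish between:*

- *Yes: some $S$ with $|S|=\delta N$ has $P(S,[N]\setminus S)\le\eta|S|$.*
- *No: every $S$ with $\delta N/M\le|S|\le M\delta N$ has $P(S,S)\le\eta|S|$.*

As in [12], the cheap cut in the Yes case will isolate the vertices of a non-expanding set. The new step is a degree reduction after which, in the No case, every small set spans hardly more edges than a tree. The construction resembles a random lift [2]. Its analysis refines the classical first-moment bound for small sets in random regular graphs (see [9]).

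### 5.1. The construction

Fix a rational $D>2$ and an error parameter $\xi\in(0,1)$. Define
$$d=\lceil D\rceil,\quad C=\frac{2D}{D-2},\quad\lambda=\frac{22dC}{\xi},\quad\tau=e^{-\lambda},\quad M=\lceil C/\tau^3\rceil,\quad\eta=M^{-2}.$$
Note that $C>2$ and $D\eta\le\xi$. Consider an instance $P$ with these values of $\eta$ and $M$ and some fixed $\delta$. We may assume that $\delta N$ is an integer. Asymptotic notation refers to $N\to\infty$. Put
$$L=2N^3,\qquad n=NL,\qquad k=\delta n.$$

Round each off-diagonal entry of $P$ down to a multiple of $2/L$, and increase the diagonal to restore the row sums. From now on $P$ denotes the rounded matrix, so every $LP_{uv}$ is an even integer.

Rounding preserves the Yes property, and it increases any $P(S,S)$ by at most $2N^2/L=1/N$. In the No case, every $S$ with $|S|\le M\delta N$ had $P(S,S)\le\delta N/M$ before rounding; for $|S|<\delta N/M$ this is trivial. Since $M\ge2/\tau$, for large $N$ the No case gives
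$$P(S,S)\le\tau\delta N\qquad\text{whenever }|S|\le M\delta N.\tag{4}$$

Take disjoint *clouds* $V_1,\dots,V_N$ of $L$ vertices each. Fix a perfect matching $\mu$ on their union in which, for all $u$ and $v$, exactly $LP_{uv}$ vertices of $V_u$ have their partner in $V_v$.

For each *colour* $1,\dots,d$, independently permute every cloud uniformly at random and take the image of $\mu$. Let $\Gamma$ be the multigraph formed by these $d$ matchings. Edges of the last colour have weight $D-d+1\in(0,1]$, and all others have weight 1. Every vertex has degree $d$ and weighted degree $D$.

### 5.2. Analysis

**Lemma 5.1.** *Consider distinct coloured pairs of vertices, the $i$th joining $V_{u_i}$ to $V_{v_i}$. The probability that all of them are edges of $\Gamma$ is at most $\prod_i(8P_{u_iv_i}/L)$.*

**Proof.** The colours are independent, so consider one colour. We may assume the pairs are disjoint, as otherwise the probability is zero. There are at most $LP_{u_iv_i}$ choices for the ordered preimage of the $i$th pair in $\mu$.

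A random permutation of a cloud has prescribed preimages at $j$ points with probability at most
$$\frac1{L(L-1)\cdots(L-j+1)}\le (L!)^{-j/L}\le(e/L)^j.$$
Each pair therefore contributes a factor of at most $LP_{u_iv_i}(e/L)^2\le8P_{u_iv_i}/L$. □

**Lemma 5.2.** *With probability $1-o(1)$, the graph $\Gamma$ has $o(n)$ pairs of parallel edges, and every family of vertex-disjoint cycles in $\Gamma$ has $o(n)$ members.*

**Proof.** Regard two parallel edges as a cycle of length 2. By Lemma 5.1, the expected number of cycles of length $j$ is at most $(8d)^j\operatorname{tr}(P^j)\le(8d)^jN$.

Put $g=\lceil\sqrt{\ln L}\rceil$. By Markov's inequality, with probability $1-o(1)$ there are at most $N\sqrt L=o(n)$ cycles of length at most $g$. A vertex-disjoint family contains at most $n/g$ longer cycles. □

**Lemma 5.3.** *Suppose (4) holds. With probability $1-o(1)$, every vertex set $X$ with $|X|\le Ck$ spans at most $|X|+\xi k$ edges of $\Gamma$.*

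**Proof.** Call $|E(\Gamma[X])|-|X|$ the *excess* of $X$. Removing a vertex of degree at most 1 in $\Gamma[X]$ does not lower the excess. It therefore suffices to exclude *bad* sets, meaning sets of size at most $Ck$ with induced minimum degree at least 2 and excess greater than $\xi k$.

Fix $X$ with $|X|\le Ck$. Its *profile* is the vector $x_u=|X\cap V_u|/L$, which satisfies $\sum_ux_u\le C\delta N$. Below we use only indices with $x_u>0$. For $a\in X\cap V_u$ put $\ell_a=\ln(1/x_u)\ge0$, and let $\Lambda=\sum_{a\in X}\ell_a$. The value $\Lambda$ depends only on the profile. The number of sets with this profile is
$$\prod_u\binom{L}{x_uL}\le e^{\Lambda+|X|}.\tag{5}$$

Let $U=\{u:x_u\ge\tau\}$ and $U'=\{u:x_u\ge\tau^3\}$. Then $U\subseteq U'$ and $|U'|\le M\delta N$. Define
$$z_{uv}=\frac{\omega_{uv}}{\sqrt{x_ux_v}},\qquad
\omega_{uv}=\begin{cases}1/\tau&\text{if }u\in U\text{ or }v\in U,\\ 1&\text{otherwise.}\end{cases}$$
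Let $\Psi$ be the product of $z_{uv}$ over the edges of $\Gamma[X]$, where $V_u$ and $V_v$ contain the ends of the edge. We show that $\Psi$ is small in expectation, but large when $X$ is bad.

*The expectation.* If $u\in U$ and $v\notin U'$, then $\sqrt{x_ux_v}\le\tau x_u$. In general, $\sqrt{x_ux_v}\le(x_u+x_v)/2\le1$. Together with (4), these bounds give
$$\sum_{u,v}P_{uv}z_{uv}x_ux_v\le\sum_ux_u+\frac2\tau\Big(P(U',U')+\tau\sum_ux_u\Big)\le5C\delta N.$$
Write each factor of $\Psi$ as $1+(z_{uv}-1)$ and expand the product. All terms are non-negative, since $z_{uv}\ge1$. Lemma 5.1 then bounds $\mathbb E\Psi$ by the product of $1+8P_{uv}(z_{uv}-1)/L$ over all coloured pairs in $X$. Hence
$$\mathbb E\Psi\le\exp\Big(4dL\sum_{u,v}P_{uv}z_{uv}x_ux_v\Big)\le e^{20dCk}.\tag{6}$$

*Bad sets.* Suppose $X$ is bad, and let $d_a\ge2$ be the degree of $a$ in $\Gamma[X]$. The excess equals $\sum_{a\in X}(d_a/2-1)$.

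Let $X_U$ be the part of $X$ in the clouds indexed by $U$. At least $\sum_{a\in X_U}d_a/2$ edges of $\Gamma[X]$ meet $X_U$, and $\ell_a\ge\lambda$ for $a\in X\setminus X_U$. Therefore
$$\begin{aligned}
\ln\Psi&\ge\Lambda+\sum_{a\in X}\ell_a\Big(\frac{d_a}2-1\Big)+\lambda\sum_{a\in X_U}\frac{d_a}2\\
&\ge\Lambda+\lambda\sum_{a\in X}\Big(\frac{d_a}2-1\Big)\ \ge\ \Lambda+22dCk.
\end{aligned}$$

By (6) and Markov's inequality, $X$ is bad with probability at most $e^{-\Lambda-2dCk}$. There are at most $(L+1)^N$ profiles. By (5), a bad set exists with probability at most
$$(L+1)^Ne^{Ck-2dCk}\le\exp\big(N(\ln(L+1)-\delta L)\big)=o(1).\qquad\square$$

**Theorem 5.4.** *Assume SSEH. Fix a rational $D>2$ and $\xi\in(0,1)$, and let $d=\lceil D\rceil$. For connected simple graphs of maximum degree at most $d$ with weights in $\{1,D-d+1\}$, it is NP-hard under randomized reductions to distinguish the following cases.*

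(a) *Some partition $\Pi$ with at least $k$ parts has $s(\Pi)\le(D/2+2\xi)k$ and $\mathrm{tree}(\Pi)\ge(1-2\xi)k$.*

(b) *Every k-cut has weight at least $(D-1-2\xi)k$.*

**Proof.** Take $\delta$ from SSEH and construct $\Gamma$. Assume the conclusion of Lemma 5.2 and, in the No case, that of Lemma 5.3. Since $\delta$ is fixed, $o(n)=o(k)$.

*The Yes case.* Let $X$ be the union of the clouds indexed by $S$, so $|X|=k$. Let $\Pi$ consist of the singletons of $X$ and one further part. Each colour has at most $\eta k$ edges leaving $X$, so
$$s(\Pi)\le(1+\eta)Dk/2\le(D/2+\xi)k.$$
The first two colours have weight 1, and together they have at least $(1-\eta)k$ edges inside $X$. These edges form disjoint paths and cycles. Dropping one edge from each cycle shows that $\mathrm{tree}(\Pi)\ge(1-\xi)k-o(k)$.

*The No case.* Let $A$ be a k-cut. By Lemma 5.2, all but $o(k)$ components of $\Gamma-A$ induce trees in $\Gamma$. Let there be $j\ge k-o(k)$ such components, with union $X$. The set $A$ contains every edge meeting $X$, except for the $|X|-j$ edges of these trees. All weights are at most 1, so
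$$s(A)\ge D|X|-s(E(\Gamma[X]))-(|X|-j).$$
If $|X|\le Ck$, then Lemma 5.3 and $|X|\ge j$ give
$$s(A)\ge(D-2)|X|+j-\xi k\ge(D-1-\xi)k-o(k).$$
If $|X|>Ck$, then $s(E(\Gamma[X]))\le D|X|/2$ gives $s(A)\ge(D/2-1)Ck=Dk$.

*Making the graph connected and simple.* Each component of $\Gamma$ contains a cycle, so there are $o(k)$ components. Delete one cycle edge from each. Use the freed endpoints to join the components in a chain by unit-weight edges. Then keep only one edge from each parallel class.

The result is connected and simple, with maximum degree at most $d$. Only $o(k)$ edges have changed. Each change alters OPT, $s(\Pi)$ and $\mathrm{tree}(\Pi)$ by at most 1. Thus, for large $N$, the Yes case gives (a) and the No case gives (b). □

**Corollary 5.5.** *Assume SSEH and* NP ⊄ BPP, *and let $\varepsilon>0$.*

(a) *For no integer $d\ge3$ is there a polynomial-time $(2-2/d-\varepsilon)$-approximation on connected simple unweighted graphs of maximum degree at most $d$.*

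(b) *For no $\varphi\in(0,1)$ is there a polynomial-time algorithm whose k-cut always weighs at most $(2-\varphi-\varepsilon)s(\Pi)$ for every partition $\Pi$ with at least $k$ parts and $\mathrm{tree}(\Pi)\ge\varphi\,s(\Pi)$.*

**Proof.** As $\xi\to0$, the ratio between the two cut weights in Theorem 5.4 tends to $2-2/D$. For (a), take $D=d$, so that all weights equal 1.

For (b), take a rational $D>2$ with $\varphi<2/D<\varphi+\varepsilon$. For small $\xi$, the partition in case (a) of the theorem has $\mathrm{tree}(\Pi)\ge\varphi s(\Pi)$. The supposed algorithm would then distinguish the two cases. □

## 6. Discussion and comparison with other algorithms

### 6.1. Comparison with earlier guarantees

Algorithm LkC does not itself benefit from sparsity. On an unweighted cycle with at least $2k$ vertices, it may isolate $k-1$ pairwise non-adjacent vertices and pay $2(k-1)$, while the optimum is $k$. Theorem 4.1 guarantees $k+O(\sqrt k)$ on this instance.

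If $\Pi$ has $k$ parts, averaging over the stars of $G/\Pi$ gives $\mathrm{tree}(\Pi)\ge2s(\Pi)/k$. Up to the factor $1+\varepsilon$, the ratio $2-2/k$ of [17] is thus the weakest case of Theorem 4.4.

The proof of Theorem 4.4 uses only two properties of forests: closure under subgraphs, and the existence of small separators. In a graph excluding a fixed minor, deleting an $\eta$ fraction of the vertices can leave components of size $O(1/\eta^2)$; see [1] and [4, Lemma 4.3]. With $h$ increased to this size, the same proof saves the weight of any subgraph of $G/\Pi$ that excludes the minor. The approximation scheme of [4] is the case in which this subgraph is the whole quotient.

### 6.2. Limitations of the Lagrangean bound

The leading constant in Corollary 4.2 cannot be improved by any rounding method that is analysed against LB. This needs no complexity assumption.

**Proposition 6.1.** *For every integer $d\ge3$ and every $\varepsilon>0$, there are connected simple unweighted graphs of maximum degree at most $d$, with $k$ arbitrarily large, for which $\mathrm{OPT}\ge(2-2/d-\varepsilon)\mathrm{LB}$.*

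**Proof.** In Section 5.1 take $D=d$ and $\delta=M^{-3}$. Let $N$ be a large multiple of $M^3$, and start with all entries of $P$ equal to $1/N$. For $|S|\le M\delta N$ we have $P(S,S)=|S|^2/N\le\eta|S|$, so the No condition holds.

The proof of Theorem 5.4 then gives a graph with $\mathrm{OPT}\ge(d-1-2\xi)k$. By (1), $\mathrm{LB}\le dk/2$. Choosing $\xi$ small completes the proof. □

## 7. Conclusion

The factor 2 for k-cut can be reduced by essentially the weight of a spanning tree of the cut. Under SSEH and NP ⊄ BPP, this determines the approximation threshold on connected unweighted graphs of maximum or average degree at most $d$. For each integer $d\ge3$ it is $2-2/d$.

Two questions remain open. One is whether the term $4\sqrt{k-1}$ in Theorem 4.1 can be replaced by a constant; a long cycle with $k=2$ shows that it cannot be dropped. The other is whether Theorem 4.4 holds in polynomial time with $\varepsilon=0$.
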